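\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Diag}{diag}
\renewcommand{\abstractname}{Summary}

\title{A short proof of the two-level reduction bounds for
parallel-in-time solution of linear systems of PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Sterck, Friedhoff, Howse, and MacLachlan bounded the Euclidean norm
of the coarse-grid iteration matrices of two-level Parareal and
multigrid-reduction-in-time for linear, time-independent integrators
whose Fourier symbols are simultaneously, but not necessarily unitarily,
diagonalizable. This paper gives a short proof of their bounds. The only
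estimate in the time direction is one triangle inequality, applied to
the history of an eigencomponent of the error. The entries of the
iteration matrices are never computed, and F- and FCF-relaxation are
treated together. The argument proves a stronger statement: for
integrators with a common eigenvector matrix, $V$, the norm is at most
$\|V\|_2\|BV^{-1}\|_2$, where the diagonal matrix $B$ holds the usual
scalar convergence bounds. The original result follows by a choice
of~$V$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Parareal \cite{LMT} and multigrid-reduction-in-time (MGRIT) \cite{FFKMS}
replace sequential time stepping by an iteration on many time points at
once. Their two-level iteration matrices are nilpotent, so the rate of
convergence must be measured by norms rather than by spectral radii. For
systems of partial differential equations (PDEs), such estimates must
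also account for time integrators that lack an orthogonal basis of
eigenvectors. The main theoretical result of De Sterck et
al.~\cite[Section~4.3.2]{DFHM} does this for linear, time-independent
integrators with simultaneously diagonalizable Fourier symbols, using
one eigenvector condition number per spatial frequency. The aim of this
paper is to prove that result, with the same constants, in a simpler
way.

Two approaches in the literature are closely related to ours. The first
works with the iteration matrix. Following the eigenmode analysis of
Gander and Vandewalle \cite{GV}, Dobrev et al.~\cite{DKPS} reduce this
matrix to triangular Toeplitz blocks and bound their Euclidean norms
through their row and column sums. Hessenthaler et
al.~\cite[Section~2.2]{HSNRFS} allow non-orthogonal eigenvectors at the
cost of a single, global condition number, and the proof in \cite{DFHM}
makes a similar change of basis at each frequency. Southworth \cite{S}
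obtains asymptotically tight bounds from block-Toeplitz theory, in an
analysis later simplified by Southworth et al.~\cite{SMHD}, while
closed-form Fourier estimates for the time-periodic setting are given in
\cite{DFKM}. The second approach works with the error recurrence. Gander
and Hairer \cite{GH} apply the triangle inequality at each time point,
and this technique is extended by Gander et al.~\cite{GKZ,GLRS}. It needs
no matrix entries, but the resulting bounds are pointwise in time.

We use the recurrence of the second approach and the eigenvector
coordinates of the first, together with two observations. First, if the
triangle inequality is applied to the history of a component up to a
given time, rather than to its latest value, then the recurrence gives
the Euclidean bound directly. Secondly, if the scalar bounds are kept in
a diagonal matrix, rather than maximized, then the Fourier structure is
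needed only to evaluate the norms of two spatial matrices. The
space-time matrix does not have to be block-diagonalized.

Section~\ref{sec:methods} defines the iteration matrices.
Section~\ref{sec:analysis} proves the general bound, deduces the result
of \cite{DFHM}, extends it to several iterations, and compares the
proofs. Section~\ref{sec:conclusions} draws conclusions.

\section{Parallel-in-time methods}\label{sec:methods}

Let $\Phi,\Phi_c\in\mathbb{C}^{d\times d}$ be the fine- and coarse-grid
time integrators, let $m$ be the coarsening factor, and let $N_T\geq1$
be the number of coarse time intervals. A coarse space-time vector is
written $x=(x_0,\ldots,x_{N_T})$, with $x_j\in\mathbb{C}^d$ and
$\|x\|_2^2=\sum_j\|x_j\|_2^2$. Throughout, components with a negative
time index are zero, empty sums are zero, and $0^0=1$.

The coarse-grid operator, $A_c$, and the Schur complement, $A_S$, are
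given by
\[
  (A_cx)_j=x_j-\Phi_cx_{j-1}
  \quad\text{and}\quad
  (A_Sx)_j=x_j-\Phi^mx_{j-1},
  \qquad j=0,\ldots,N_T.
\]
The coarse-grid iteration matrices for F-relaxation (Parareal) and for
FCF-relaxation are
\[
  E_\Delta^F=I-A_c^{-1}A_S
  \quad\text{and}\quad
  E_\Delta^{FCF}=(I-A_c^{-1}A_S)(I-A_S).
\]
We write $E_\Delta$ for either matrix, setting $s=1$ for F-relaxation
and $s=2$ for FCF-relaxation. The equation $y=E_\Delta x$ then says that
$A_cy=(A_c-A_S)(I-A_S)^{s-1}x$, which is the standard error recurrence
\cite{GV,GKZ},
\begin{equation}\label{eq:rec}
  y_j=\Phi_cy_{j-1}+(\Phi^m-\Phi_c)\Phi^{m(s-1)}x_{j-s},
  \qquad j=0,\ldots,N_T.
\end{equation}

\section{Two-level reduction analysis}\label{sec:analysis}

\subsection{Simultaneously diagonalizable time integrators}

Suppose that, for an invertible matrix $V$,
\begin{equation}\label{eq:diag}
  V^{-1}\Phi V=\Diag(\lambda_1,\ldots,\lambda_d)
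  \quad\text{and}\quad
  V^{-1}\Phi_cV=\Diag(\mu_1,\ldots,\mu_d),
\end{equation}
and define
\begin{equation}\label{eq:b}
  \delta_i=(\lambda_i^m-\mu_i)\lambda_i^{m(s-1)},\qquad
  b_i=|\delta_i|\sum_{j=0}^{N_T-s}|\mu_i|^j,\qquad
  B=\Diag(b_1,\ldots,b_d).
\end{equation}
No restriction is placed on the size of the eigenvalues.

\begin{theorem}\label{thm:main}
If \eqref{eq:diag} holds, then
$\|E_\Delta\|_2\leq\|V\|_2\,\|BV^{-1}\|_2$.
\end{theorem}

\begin{proof}
Let $y=E_\Delta x$. Fix $i$, and let $\xi_j$ and $\eta_j$ be the $i$-th
entries of $V^{-1}x_j$ and $V^{-1}y_j$. By \eqref{eq:rec},
$\eta_j=\mu_i\eta_{j-1}+\delta_i\xi_{j-s}$, so that
\[
  (\eta_0,\ldots,\eta_J)
  =\mu_i\,(0,\eta_0,\ldots,\eta_{J-1})
  +\delta_i\,(\xi_{-s},\ldots,\xi_{J-s}),
  \qquad J\leq N_T.
\]
Put $r_J=\|(\eta_0,\ldots,\eta_J)\|_2$. Then $r_{s-1}=0$, and the
triangle inequality gives
\begin{equation}\label{eq:key}
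  r_J\leq|\mu_i|\,r_{J-1}+|\delta_i|\,\|\xi\|_2,
  \qquad J=s,\ldots,N_T.
\end{equation}
Hence, $\|\eta\|_2=r_{N_T}\leq b_i\|\xi\|_2$. Squaring and summing over
$i$ gives the middle inequality in
\[
  \|y\|_2^2
  \leq\|V\|_2^2\sum_j\|V^{-1}y_j\|_2^2
  \leq\|V\|_2^2\sum_j\|BV^{-1}x_j\|_2^2
  \leq\|V\|_2^2\,\|BV^{-1}\|_2^2\,\|x\|_2^2.\qedhere
\]
\end{proof}

\subsection{Systems of PDEs}

In the setting of \cite{DFHM}, $d=qN_x$, and a unitary Fourier matrix,
$F$, brings both integrators to block-diagonal form,
\begin{equation}\label{eq:symbols}
  F^*\Phi F=\Diag(\widetilde\Phi_1,\ldots,\widetilde\Phi_{N_x})
  \quad\text{and}\quad
  F^*\Phi_cF=\Diag(\widetilde\Phi_{c,1},\ldots,\widetilde\Phi_{c,N_x}).
\end{equation}
The $q\times q$ blocks are the spatial Fourier symbols. Writing
$\kappa(U)=\|U\|_2\|U^{-1}\|_2$, we obtain their result as follows.

\begin{corollary}[De Sterck et al.~\cite{DFHM}]\label{cor:systems}
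Let \eqref{eq:symbols} hold with $F$ unitary. Assume that, for each
$n=1,\ldots,N_x$, there is an invertible $U_n$ with
\[
  U_n^{-1}\widetilde\Phi_nU_n=\Diag(\lambda_{n,1},\ldots,\lambda_{n,q})
  \quad\text{and}\quad
  U_n^{-1}\widetilde\Phi_{c,n}U_n=\Diag(\mu_{n,1},\ldots,\mu_{n,q}),
\]
and that $|\mu_{n,l}|\neq1$ for all $n$ and $l$. Then,
\begin{align}
  \|E_\Delta^F\|_2
  &\leq\max_{n}\left\{\kappa(U_n)\max_{l}\left\{
     |\lambda_{n,l}^m-\mu_{n,l}|\,
     \frac{1-|\mu_{n,l}|^{N_T}}{1-|\mu_{n,l}|}\right\}\right\},
     \label{eq:F}\\
  \|E_\Delta^{FCF}\|_2
  &\leq\max_{n}\left\{\kappa(U_n)\max_{l}\left\{
     |\lambda_{n,l}^m-\mu_{n,l}|\,|\lambda_{n,l}|^m\,
     \frac{1-|\mu_{n,l}|^{N_T-1}}{1-|\mu_{n,l}|}\right\}\right\}.
     \label{eq:FCF}
\end{align}
\end{corollary}

\begin{proof}
Multiplying $U_n$ by a positive scalar leaves $\kappa(U_n)$ unchanged,
so assume that $\|U_n\|_2=1$. Apply Theorem~\ref{thm:main} with
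$V=F\Diag(U_1,\ldots,U_{N_x})$, for which $\|V\|_2=1$. With
$B_n=\Diag(b_{n,1},\ldots,b_{n,q})$ denoting the $n$-th block of $B$, we
have $BV^{-1}=\Diag(B_nU_n^{-1})F^*$ and, thus,
\begin{equation}\label{eq:blocks}
  \|E_\Delta\|_2\leq\max_n\|B_nU_n^{-1}\|_2
  \leq\max_n\Big\{\kappa(U_n)\max_lb_{n,l}\Big\}.
\end{equation}
Summing the geometric series in \eqref{eq:b} gives \eqref{eq:F} for
$s=1$ and \eqref{eq:FCF} for $s=2$.
\end{proof}

This completes the proof of the bounds of \cite{DFHM}. Nothing below is
needed for it.

\begin{remark}
The condition $|\mu_{n,l}|\neq1$ serves only to write the geometric sums
as quotients. When $|\mu_{n,l}|=1$, \eqref{eq:blocks} gives the same
bounds with the quotients replaced by $N_T$ and $N_T-1$, respectively.
\end{remark}

\begin{remark}\label{rem:examples}
The condition number in Corollary~\ref{cor:systems} cannot be dropped,
but Theorem~\ref{thm:main} can be much sharper. Take $N_x=1$, $F=I$,
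$N_T\geq s$, and $0<\varepsilon\leq1$, and let
\[
  W=\begin{bmatrix}1&1\\ \varepsilon&-\varepsilon\end{bmatrix},
  \quad\text{so that}\quad
  \|W\|_2=\sqrt2,\quad \kappa(W)=\frac1\varepsilon,\quad
  W\begin{bmatrix}1&0\\0&-1\end{bmatrix}W^{-1}
  =\begin{bmatrix}0&1/\varepsilon\\ \varepsilon&0\end{bmatrix}.
\]
If $U_1=W$, $\lambda=(1,\mathrm{e}^{\imath\pi/(sm)})$, and $\mu=(0,0)$,
then $B=I$ and \eqref{eq:rec} reads $y_j=\Phi^{sm}x_{j-s}$. Hence,
$\|E_\Delta\|_2=\|\Phi^{sm}\|_2=1/\varepsilon$, and the bound of the
corollary is attained. If, instead, $V=U_1=\Diag(W,1)$,
$\lambda=(1/2,1/3,1/4)$, and $\mu=(2^{-m},3^{-m},0)$, then
$B=\Diag(0,0,4^{-sm})$. The theorem gives the bound
$\sqrt2\cdot4^{-sm}$, independent of $\varepsilon$, while the corollary
gives at least $4^{-sm}/\varepsilon$.
\end{remark}

\subsection{Multiple iterations}

Powers of the iteration matrices are bounded in
\cite[Section~4.3.1]{DFHM} for the unitarily diagonalizable case. The
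argument above recovers those bounds and extends them to systems.

\begin{proposition}\label{prop:powers}
Let $k\geq1$. Under their respective assumptions,
Theorem~\ref{thm:main} and \eqref{eq:blocks} remain true with $E_\Delta$
replaced by $E_\Delta^k$ and with each $b_i$ replaced by
\[
  b_i^{(k)}=|\delta_i|^k\sum_{j=0}^{N_T-sk}\binom{j+k-1}{j}|\mu_i|^j.
\]
\end{proposition}

\begin{proof}
Fix $i$, and define $r_J^{(k)}$ as $r_J$ was defined above, but for
$y=E_\Delta^kx$, with $r_J^{(k)}=0$ for $J<0$. The same triangle
inequality gives
\[
  r_J^{(k)}\leq|\mu_i|\,r_{J-1}^{(k)}+|\delta_i|\,r_{J-s}^{(k-1)},
  \qquad k\geq1,\quad 0\leq J\leq N_T.
\]
Let $g_k(J)=\sum_{j=0}^{J-sk}\binom{j+k-1}{j}|\mu_i|^j$ for $k\geq1$,
and let $g_0(J)$ be $1$ for $J\geq0$ and $0$ otherwise. Then
$g_k(J)=|\mu_i|g_k(J-1)+g_{k-1}(J-s)$, by inspection for $k=1$ and by
Pascal's rule for $k\geq2$. Since $r_J^{(0)}\leq g_0(J)\|\xi\|_2$,
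induction on $k$ and $J$ yields
$r_J^{(k)}\leq|\delta_i|^kg_k(J)\|\xi\|_2$. Taking $J=N_T$ gives
$\|\eta\|_2\leq b_i^{(k)}\|\xi\|_2$, and the remaining steps of the two
earlier proofs are unchanged.
\end{proof}

In particular, $E_\Delta^k=0$ for $sk>N_T$, and the condition number
enters only to the first power for every $k$. The double recurrence used
here has the form of that of Gander and Hairer \cite{GH}, and the same
binomial sums appear in the pointwise bounds of \cite{GLRS}.

\subsection{Differences between the proofs}

The proof in \cite{DFHM}, including the scalar computations from
\cite{DKPS} on which it relies, has four parts:
\begin{enumerate}
  \item block-diagonalize the space-time matrix, first by frequency and
    then by eigenvector, using two Kronecker-product similarity
    transformations and two permutations;
  \item invert the coarse-grid operator to find the entries of the
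    resulting Toeplitz blocks, for each type of relaxation;
  \item compute the $1$-norm and the $\infty$-norm of these blocks; and
  \item apply the inequality $\|M\|_2^2\leq\|M\|_1\|M\|_\infty$.
\end{enumerate}
Here, the last three parts are replaced by \eqref{eq:key}. Its
consequence, $\|\eta\|_2\leq b_i\|\xi\|_2$, is an instance of Young's
classical convolution inequality, but neither that inequality nor the
convolution formula is used. Of the first part, only the spatial change
of coordinates remains, which is where the eigenvalues in the statement
enter.

Keeping $B$ inside the norm is what allows this without loss. The
estimate $\kappa(V)\max_ib_i$ that comes from a global change of basis,
as in \cite{HSNRFS}, would give only
$(\max_n\kappa(U_n))(\max_{n,l}b_{n,l})$ for the matrix $V$ above. In
$\|BV^{-1}\|_2$, each scalar bound stays paired with the eigenvectors of
its own frequency, as \eqref{eq:F} and \eqref{eq:FCF} require.

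\section{Conclusions}\label{sec:conclusions}

For linear, time-independent integrators with simultaneously
diagonalizable symbols, the two-level bounds of \cite{DFHM} follow from
one triangle inequality in time and a scaling of the eigenvectors in
space. The same argument covers coarse-grid eigenvalues of modulus one
and several iterations, and it gives a bound that is never larger than
the original one. Like the original bounds, these results concern the
error at the coarse time points. Multilevel cycles and integrators
without a common eigenvector basis are not addressed.

\end{document}
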